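# An existence threshold for least squares NMF of a random dot product graph when the inner dimension exceeds the rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the symmetric non-negative least squares fit to the off-diagonal entries of a dense random dot product graph, when the inner dimension exceeds the rank by a fixed number $j$. The latent positions have a fixed, compactly supported distribution in the open positive orthant. For an explicit class of distributions, with members of every rank $r\ge2$, the fit exists with probability tending to $2^{-j}$. Existence is then decided by the signs of $j$ centered triangle counts. For probability vectors of rank two that stay away from $(1/2,1/2)$, the threshold is sharp: the limit is $1$ or $2^{-j}$ according as the squared spectral edge of the noise is above or below twice the largest row variance. Without the sign constraint, we determine the limit in every rank, apart from a critical case and a degenerate one.

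## 1 Introduction

**Factorization with surplus columns** Let the rows $Y_1,\dots,Y_n$ of $Y$ be independent draws from a distribution $\mu$ on $\mathbb R^r$, and let $P=YY^\top$. Given $Y$, the random dot product graph [2] has independent edges $A_{il}\sim\mathrm{Bernoulli}(P_{il})$ for $i<l$, and $A_{ii}=0$. Write $\mathcal O(M)$ for $M$ with its diagonal set to zero. We fix $j\ge1$, put $k=r+j$, and consider
$$\inf_{W\in\mathbb R_+^{n\times k}}L(WW^\top),\qquad L(X):=\|\mathcal O(A-X)\|_F^2. \tag{1}$$
We call (1) the *non-negative problem*. The *free problem* is the same infimum over $\mathbb R^{n\times k}$.

Lee, Wang, Tang, Rosen and Priebe [1] propose to select the rank by comparing fixed point errors across inner dimensions. Their Theorem 3.1 bounds this error for the minimizer of (1) at $k=r$, which their Condition 3 assumes to be a rotated spectral embedding. A comparison across inner dimensions also needs $k>r$. We show that their bound cannot in general be extended even to $k=r+1$, because the estimator may not exist.

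**Condition A.** The support $\Omega$ of $\mu$ is a compact subset of $(0,\infty)^r$, we have $\langle x,y\rangle<1$ on $\Omega^2$, and $\int xx^\top d\mu$ is non-singular.

We assume Condition A throughout. Put
$$s(x,y)=\langle x,y\rangle(1-\langle x,y\rangle),\quad Su(x)=\int s(x,y)u(y)\,d\mu(y),\quad d=S1,\quad d_*=\max_\Omega d .$$
By [10], there is a unique family of symmetric probability measures $\rho_x$ whose transforms $m_x(\lambda)=\int(\lambda-t)^{-1}d\rho_x(t)$ solve $1/m=\lambda-Sm$. Let $\lambda_+$ be the right end of the support of $\int\rho_x\,d\mu$.

**Definition 1.1.** Let $g(\lambda)=\lambda^2-(\max_xm_x(\lambda))^{-2}$ for $\lambda>\lambda_+$, and let $g(\lambda_+)=\lambda_+^2$. Define
$$\gamma=\sup_{\lambda\ge\lambda_+}g(\lambda),\qquad \Gamma=\inf_{\lambda\ge\lambda_+}\lambda^2\big(2d_*-g(\lambda)\big).$$

In the free problem, each surplus column lowers the loss by $n\gamma+o(n)$ (Theorem 2.1). A column can gain $n\lambda_+^2$ by following an eigenvector of the noise. It can also approach a gain of $2nd_*$ by fitting one row of $A$ exactly, which sends a row of $W$ to infinity. Our main results describe this competition.

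- If $\Gamma>0$ and $d_*<1/4$, each of the two problems has a minimizer with probability tending to $2^{-j}$. When a minimizer exists, $j$ of its rows have norm of order $\sqrt n$ (Theorem 3.2).
- If $\Gamma<0$, the free problem has a minimizer with probability tending to one. So does the non-negative problem, if $\lambda_+^2>2d_*$ and either $j=1$ or $\gamma=\lambda_+^2$ (Theorem 3.1).
- For probability vectors of rank two with $(1/2,1/2)\notin\Omega$, both problems have the sharp threshold $\lambda_+^2=2d_*$ (Theorem 4.1).

We do not settle $\Gamma=0$, the case $\Gamma>0$ with $d_*=1/4$, or the remaining cases of $\Gamma<0$ for the non-negative problem. Latent positions on the boundary of the orthant are not treated.

**Related works** The free problem was used for graphs by Scheinerman and Tucker [3]. It is the minimum residual method of factor analysis [4], where an inadmissibly large loading is called a Heywood case [5]. Diagonal imputation at the true rank is analyzed in [6]. Non-attainment is known for matrices with missing entries [7], and it occurs on sets of positive volume for tensors [8]. Taing and Levin [9] study an overspecified dimension for the spectral embedding, which always exists. We know of no earlier threshold or limiting probability for attainment in (1).

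Our spectral input comes from [10, 11], and Lemma 2.5 uses the usual resolvent description of finite rank perturbations (cf. [12]). A factor of two in the degree also governs the outlying eigenvalues of critical Erdős–Rényi graphs [13].

## 2 The Gain from Surplus Columns

Let $E=\mathcal O(A-P)$, $H=E/\sqrt n$ and $T_i=\sum_lE_{il}^2$. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. Constants may depend on $\mu$ and $j$.

The moments $c_l(x)=\int t^{2l}d\rho_x$ satisfy $c_0=1$ and $c_{l+1}=\sum_{a+b=l}c_aSc_b$. They are continuous in $x$, so every $\rho_x$ is supported in $[-\lambda_+,\lambda_+]$. We have $c_1=d$, $c_2=d^2+Sd$, and, uniformly in $x$ as $\lambda\to\infty$,
$$\lambda^2-m_x(\lambda)^{-2}=2d(x)-\frac{d(x)^2-2Sd(x)}{\lambda^2}+O(\lambda^{-4}). \tag{2}$$
Hence $\gamma\ge2d_*$, with strict inequality exactly when $\Gamma<0$.

Suppose a bounded positive function $u$ satisfies $1/u+Su\le\lambda$. By induction, $u$ bounds every partial sum of $\sum_lc_l\lambda^{-2l-1}$. Therefore
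$$1/u+Su\le\lambda\quad\Longrightarrow\quad \lambda_+\le\lambda\ \text{ and }\ m(\lambda)\le u. \tag{3}$$
This gives the known formula $\lambda_+=\inf_u\sup_x(1/u+Su)$ (cf. [14]).

**Lemma 2.1.** *In probability, $\|H\|\to\lambda_+$, and for every continuous $f$,*
$$\max_{i,l}\Big|f(H)_{il}-\delta_{il}\int f\,d\rho_{Y_i}\Big|\to0 .$$
*In particular, for each $\eta>0$ a positive fraction of the eigenvalues exceed $\lambda_+-\eta$.*

**Proof.** For finite $\Omega$, this follows from the entrywise local law and the absence of outliers for Wigner-type matrices with a positive block variance profile [11]. The edge is continuous in the block proportions by the formula above.

In general, round the latent positions on a finite partition of mesh $\eta$, and couple each edge optimally. The resulting $H'$ satisfies $\|H-H'\|\le C\sqrt\eta$ with probability tending to one [15]. The moments of the rounded model converge uniformly to $c_l$ as $\eta\to0$. This proves the second claim for polynomials, and hence for continuous $f$. It also gives $\|H\|\ge\lambda_+-o(1)$.

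A positive fraction of the eigenvalues of $H'$ exceed $\|H'\|-\eta$. By Weyl's inequality, a positive fraction of those of $H$ exceed $\|H\|-C\sqrt\eta$. Thus $\|H\|\le\lambda_++C\sqrt\eta+o(1)$. □

We work on events $\mathcal G_n$ of probability tending to one, on which the following hold with deterministic error bounds: Lemma 2.1, weak convergence of the empirical law of the $Y_i$, Hoeffding's bound $\max_i\|(EY)_i\|=O(\sqrt{n\log n})$, and Lemma 2.4 below. Arguments on $\mathcal G_n$ concern an arbitrary sequence of outcomes, so we may pass to subsequences.

For $|I|\le j$, a superscript $I$ means that the vertices in $I$ are deleted.

**Lemma 2.2.** *Let $X\succeq0$ have rank at most $l$, where $r\le l\le k$, and suppose $L(X)\le L(P)$. Then $\|\mathcal O(X-P)\|_F\le C\sqrt n$, and at most $l-r$ diagonal entries of $X$ exceed $C\sqrt n$. If the diagonal of $X^I$ is at most $K\sqrt n$, then $\|X^I-P^I\|_F\le C(1+K)\sqrt n$. The same statements hold for the graph with at most $j$ vertices deleted.*

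**Proof.** Let $M=X-P$, and let $J$ be diagonal with independent fair $0/1$ entries. Then $\mathcal O(M)=4\,\mathbb E[JM(\mathrm{Id}-J)]$, whence $\|\mathcal O(M)\|_*\le2\sqrt{k+r}\,\|\mathcal O(M)\|_F$. The hypothesis gives $\|\mathcal O(M)\|_F^2\le2\|E\|\|\mathcal O(M)\|_*$, and the first claim follows.

Let $D=\operatorname{diag}M\succeq-\mathrm{Id}$. Each coordinate vector is asymptotically orthogonal to the range of $P$, and the non-zero eigenvalues of $P$ are of order $n$. If $l-r+1$ entries of $D$ exceed $K\sqrt n$, then $P+D$ has $l+1$ eigenvalues above $K\sqrt n/2$. For large $K$ this contradicts $\|X-P-D\|\le C\sqrt n$.

Finally, $D$ is within Frobenius distance $C\sqrt n$ of a matrix of rank at most $k+r$. By the Eckart–Young theorem, its squared entries, other than the $k+r$ largest, sum to $O(n)$. □

Let $\Psi_I$ be the infimum of $L^I$ over positive semidefinite matrices of rank at most $r$, and put $\Psi=\Psi_\emptyset$. By Lemma 2.2, it is attained at some $\hat X$ with $\|\hat X-P^I\|_F=O(\sqrt n)$. We choose $\hat X$ as a function of $A^I$.

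Let $\Pi$ and $\hat\Pi$ project onto the ranges of $P^I$ and $\hat X$. Put $Q=\mathrm{Id}-\hat\Pi$ and $R=\mathcal O(A^I-\hat X)$. Stationarity and the Davis–Kahan theorem give
$$R\hat\Pi=0,\quad \|R\|+\|R-E^I\|_F=O(\sqrt n),\quad \|\hat\Pi-\Pi\|+\max_i\|\hat\Pi e_i\|=O(n^{-1/2}). \tag{4}$$
For symmetric $M$, write $M_\perp=QMQ$ and $M_\parallel=M-M_\perp$.

We also use [16, Lemma 5.4]: two matrices $U,U'$ with $r$ columns satisfy, after an orthogonal transformation of $U'$,
$$\|U'-U\|_F\le C\|U'U'^\top-UU^\top\|_F/\sigma_r(U). \tag{5}$$

**Lemma 2.3.** *We have $\hat X=\hat Y\hat Y^\top$ with $\max_i\|\hat Y_i-Y_i\|=o(1)$, and $\|(R-E^I)_\perp\|_F=O(1)$.*

*Let $X'\succeq0$ have rank at most $r$, and let $N$ be symmetric. Put $Z=X'-\hat X$ and $M=Z+N$, and suppose $\|Z\|_F+\|N\|_F=O(\sqrt n)$. Then $\|Z_\perp\|_*=O(\|Z\|_F^2/n)$ and*
$$\begin{aligned}L^I(X'+N)={}&\Psi_I-2\langle R,N\rangle+\|\mathcal O(N_\perp)\|_F^2+\|M_\parallel\|_F^2\\&+O(n^{-1/2})\big(\|M_\parallel\|_F^2+\|N\|_F^2\big).\end{aligned}\tag{6}$$
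*For every such $N$, some $X'$ has $M_\parallel=0$ and $\|Z\|_F=O(\|N\|_F)$.*

**Proof.** By (5), choose $\hat Y$ with $\|\hat Y-Y^I\|_F=O(1)$. Row $i$ of $R\hat Y=0$ reads $Y^\top Y(\hat Y_i-Y_i)=(EY)_i+O(\sqrt n)$, which proves the first claim.

In blocks relative to $\hat\Pi$, we have $X'_{11}\succeq cn\,\mathrm{Id}$ and $Z_\perp=Z_{21}(X'_{11})^{-1}Z_{12}$. This bounds $Z_\perp$. It also gives
$$|\langle R,Z\rangle|=O(n^{-1/2})\|Z\|_F^2,\qquad \|Z\|_F\le2\|M_\parallel\|_F+2\|N\|_F.$$
By (4), $\|\operatorname{diag}M_\parallel\|_F=O(n^{-1/2})\|M_\parallel\|_F$. Substituting these bounds into
$$L^I(X'+N)=\Psi_I-2\langle R,M\rangle+\|M\|_F^2-\|\operatorname{diag}M\|_F^2$$
proves (6).

For $X'=P^I$ we have $R-E^I=\mathcal O(Z)$, and the same bounds show that $Z_\perp$ and $\operatorname{diag}Z$ have norm $O(1)$. For the last claim, set $X'_\parallel=\hat X-N_\parallel$ and $X'_{22}=X'_{21}(X'_{11})^{-1}X'_{12}$. □

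In particular $\hat Y$ is positive, so at $k=r$ both problems have a minimizer on $\mathcal G_n$ for large $n$.

For $a\in I$, let $\alpha_a$, $p_a$ and $\xi_a$ be column $a$ of $A$, $P$ and $E$, restricted to $I^c$. Put
$$f_a=R\alpha_a/n,\qquad \zeta_a=\alpha_a^\top R\alpha_a/n.$$

**Lemma 2.4.** *With probability tending to one, the following hold uniformly in $|I|\le j$ and $a,b\in I$.*

1. *$\|Q\alpha_a-\xi_a\|=O(\sqrt{\log n})$, and both $\langle\xi_a,\xi_b\rangle$ and $\langle\xi_a,\alpha_b\rangle$ equal $n\delta_{ab}d(Y_a)+o(n)$.*
2. *$\alpha_a^\top R\alpha_b=O(n\log n)$, and $n\zeta_a=\xi_a^\top E^I\xi_a+o(n)=(E^3)_{aa}+o(n)$.*
3. *$\|f_a\|_\infty=o(1)$ and $\|f_a\|^2=Sd(Y_a)+o(1)$.*
4. *The matrix $(Y^I,(\alpha_b)_{b\ne a})$, restricted to the non-neighbors of $a$, has least singular value at least $c\sqrt n$.*
5. *$\Psi_I=\Psi-2\sum_{a\in I}T_a+O(\log n)$.*

**Proof.** Given $Y$ and $A^I$, the entries of the $\xi_a$ are independent, centered and bounded. We use the Hoeffding and Hanson–Wright inequalities [17]. Outside an event of probability $n^{-j-2}$, a linear form with coefficients $v$ is $O(\|v\|\sqrt{\log n})$, and a quadratic form with matrix $M$ is within $O(\|M\|_F\log n)$ of its mean.

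By (4), $\|Qp_a\|=O(1)$. This gives claim 1, and also $\|Q\alpha_a\|^2=T_a+O(\log n)$. Next, $\|Rp_a\|$ and $|p_a^\top Rp_b|$ are $O(\sqrt n)$. The matrix $R-E^I$ has zero diagonal and Frobenius norm $O(\sqrt n)$. Hence
$$|\alpha_a^\top R\alpha_b-\xi_a^\top E^I\xi_b|+\|R\alpha_a-E^I\xi_a\|=O(\sqrt n\log n).$$
Claim 2 follows, since triangles through a second vertex of $I$ contribute $o(n)$ by claim 1.

The vector $E^I\xi_a$ differs entrywise by $O(1)$ from the restriction of $E^2e_a$ to $I^c$. Claim 3 therefore follows from Lemma 2.1 with $f(t)=t^2$ and $f(t)=t^4$.

Given $Y$, the expected Gram form in claim 4, evaluated at $(y,\beta)$, is
$$\sum_{i\notin I}(1-P_{ia})\Big[\Big\langle Y_i,\,y+\sum_{b\ne a}\beta_bY_b\Big\rangle^2+\sum_{b\ne a}\beta_b^2s(Y_i,Y_b)\Big]\ge cn(\|y\|^2+\|\beta\|^2).$$
Hoeffding's inequality controls the entries of the Gram matrix, which proves claim 4.

For claim 5, appending the row $\hat\Pi\alpha_a$ to $\hat X$ shows that $\Psi_{I\setminus a}\le\Psi_I+2\|Q\alpha_a\|^2$. Conversely, let $\hat X+Z$ be the restriction to $I^c$ of the minimizer for $I\setminus a$. Its loss is at least $\Psi_I+\|Z\|_F^2/2$ by (6). The fitted row $a$ lies in its range, and the projection onto that range is within $C\|Z\|_F/n$ of $\hat\Pi$. Thus
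$$\Psi_{I\setminus a}\ge\Psi_I+\tfrac12\|Z\|_F^2+2\|Q\alpha_a\|^2-C\|Z\|_F\ge\Psi_I+2\|Q\alpha_a\|^2-O(1).$$
Iterating proves claim 5. □

**Lemma 2.5.** *Let $l\le j$. Suppose that $X\succeq0$ is indexed by $I^c$, has rank at most $r+l$, and satisfies $\|X-P^I\|_F=O(\sqrt n)$. Then, for some constant $K$,*
$$L^I(X)\ge\Psi_I-nl\gamma_K-o(n),\qquad \gamma_K:=\sup_{\lambda_+\le\lambda\le K}g(\lambda).$$

**Proof.** Write $X=X'+N$, where $N=N_\perp\succeq0$ is the Schur complement relative to $\hat\Pi$. It has rank at most $l$. Extend $N_0=N/\sqrt n$ by zeros, and put $D=\operatorname{diag}N_0$, so that $\operatorname{tr}D=O(1)$. By Lemma 2.3, $(\Psi_I-L^I(X))/n$ is at most $o(1)$ plus
$$2\langle H+D,N_0\rangle-\|N_0\|_F^2-\|D\|_F^2\ \le\ \sum_{a\le l}\big(\lambda_a(H+D)^2-D_{(a)}^2\big).$$
Here the eigenvalues and the entries $D_{(a)}$ are in decreasing order.

Set the entries of $D$ below $\eta$ to zero. This changes the right side by $O(\eta)$ and leaves $O(1/\eta)$ entries. Suppose that $\lambda=\lambda_a(H+D)\ge\lambda_++\eta$. Then $D^{1/2}(\lambda-H)^{-1}D^{1/2}$ has at least $a$ eigenvalues in $[1,\infty)$. By Lemma 2.1, this matrix is $\operatorname{diag}(D_{ii}m_{Y_i}(\lambda))+o(1)$, uniformly for such bounded $\lambda$. Hence $D_{(a)}\ge1/\max_xm_x(\lambda)-o(1)$, and the $a$th summand is at most $g(\lambda)+o(1)$.

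Every other summand is at most $(\lambda_++\eta)^2$. Letting $\eta\to0$ completes the proof. □

Let $I_*$ be the set of $j$ vertices with the largest $T_i$.

**Theorem 2.1.** *On $\mathcal G_n$, the free infimum is $\Psi-nj\gamma+o(n)$. The non-negative infimum is at most $\Psi_{I_*}=\Psi-2njd_*+o(n)$, and also at most $\Psi-nj\lambda_+^2+o(n)$.*

**Proof.** *Lower bound.* Take any sequence $X=WW^\top$ with $L(X)\le L(P)$. By Lemma 2.2, along a subsequence there is a set $I$ of fixed size $h\le j$ such that $X_{aa}/\sqrt n\to\infty$ on $I$, while the other diagonal entries are $O(\sqrt n)$. Write
$$X=\begin{pmatrix}\Theta&B^\top\\B&X'+N\end{pmatrix},\qquad N=B\Theta^{-1}B^\top,\qquad V=B-A_{I^cI}.$$
Then $X'\succeq0$ has rank at most $k-h$, and
$$L(X)=\|\mathcal O(A_{II}-\Theta)\|_F^2+2\|V\|_F^2+L^I(X'+N). \tag{7}$$
Since $B$ and $\mathcal O(\Theta)$ have norm $O(\sqrt n)$, we get $\|N\|_*=o(\sqrt n)$. The residual has spectral norm $O(\sqrt n)$, so $L^I(X'+N)=L^I(X')+o(n)$. Lemmas 2.4 and 2.5 now give
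$$L(X)\ge\Psi+2\|V\|_F^2-n\Big(2\sum_{a\in I}d(Y_a)+(j-h)\gamma_K\Big)-o(n). \tag{8}$$
This is at least $\Psi-nj\gamma-o(n)$.

*Fitting rows.* For $I=I_*$ and a positive diagonal $j\times j$ matrix $t$, consider
$$W=\begin{pmatrix}0&t^{-1/2}+\frac12A_{II}t^{1/2}\\Y'&B_0t^{1/2}\end{pmatrix}. \tag{9}$$
Its parameters are
$$\Theta=t^{-1}+A_{II}+\tfrac14A_{II}tA_{II},\quad B=B_0+\tfrac12B_0tA_{II},\quad N=B_0tB_0^\top,\quad X'=Y'Y'^\top.$$
With $Y'=\hat Y$ and $B_0=A_{I^cI}$, the matrix $W$ is non-negative, and its loss tends to $\Psi_{I_*}$ as $t\to0$.

*Fitting the spectral edge.* Now let $I=\emptyset$. Intersect the kernel of $\hat\Pi$ with the span of the eigenvectors of $H$ with eigenvalue above $\lambda_+-\eta$. This space has dimension of order $n$. A random orthonormal frame in it therefore supplies $v_1,\dots,v_j$ with entries $O(\sqrt{\log n/n})$.

Append the columns $n^{1/4}\lambda_+^{1/2}v_a$ to $\hat Y$. By Lemma 2.3, the loss is at most $\Psi-nj(\lambda_+^2-2\eta\lambda_+)+o(n)$. The rows are uniformly within $o(1)$ of $(Y_i,0)$. They become positive under an orthogonal map that fixes $e_1,\dots,e_{r-1}$ and sends $e_r$ to $(e_r+\dots+e_k)/\sqrt{j+1}$.

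*Intermediate columns.* Fix $\lambda>\lambda_+$ and let $G=(\lambda-H)^{-1}$. A positive fraction of the vertices satisfy $\lambda^2-G_{ii}^{-2}\ge g(\lambda)-\eta$. We have $\|G^2\|_F^2=O(n)$ and $\|\hat\Pi G\|_F^2=O(1)$. We can thus choose $j$ of these vertices so that the vectors $v_i=Ge_i/\|Ge_i\|$ are asymptotically orthogonal to each other and to the range of $\hat\Pi$.

Put $\omega_i=\langle v_i,e_i\rangle^2$, so that $v_i^\top Hv_i=\lambda-\omega_i/G_{ii}$. Append the columns $n^{1/4}\lambda^{1/2}v_i$ to $\hat Y$. Up to $o(n)$, the loss falls by at least
$$n\sum_i\big(\lambda^2-2\lambda\omega_i/G_{ii}+\lambda^2\omega_i^2\big)\ge n\sum_i(\lambda^2-G_{ii}^{-2})\ge nj(g(\lambda)-\eta).$$
Letting $\eta\to0$ and taking the supremum over $\lambda$ completes the proof. □

## 3 Existence of the Least Squares Factorization

**Theorem 3.1.** *If $\Gamma<0$, then with probability tending to one the free problem has a minimizer, and every minimizer satisfies $\|WW^\top-P\|_F\le C\sqrt n$. The same holds for the non-negative problem if $\lambda_+^2>2d_*$ and either $j=1$ or $\gamma=\lambda_+^2$.*

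**Proof.** Consider feasible matrices with loss within $1$ of the infimum. If their diagonals were not uniformly $O(\sqrt n)$, then (8) would hold along a subsequence with $h\ge1$. The loss would then be at least $\Psi-n(2d_*+(j-1)\gamma)-o(n)$, which contradicts Theorem 2.1 in each stated case. Compactness gives a minimizer, and Lemma 2.2 gives the bound. □

When $\Gamma>0$, existence depends on terms of constant order in the loss. We first find their distribution. Put
$$\sigma(x)^2=2\iint s(x,y)s(y,y')s(y',x)\,d\mu(y)\,d\mu(y').$$

**Lemma 3.1.** *Suppose $d_*<1/4$. With probability tending to one, the $j$th and $(j+1)$st largest $T_i$ differ by more than $n^{1/4}$. The variables $(E^3)_{aa}/(n\sigma(Y_a))$ for $a\in I_*$, listed by increasing index, converge in law to $j$ independent standard normals.*

**Proof.** We condition on $Y$. An edge of variance $s$ has $\operatorname{Var}(E_{il}^2)=s(1-4s)$, so $\operatorname{Var}T_i\ge cn$ for every $i$. By Cramér's theorem for bounded independent summands [18], the upper tail of the standardized $T_i$ is $(1+o(1))(1-\Phi(x))$, uniformly for $x\le\log n$. Beyond that range we use Hoeffding's inequality. With $w=n^{1/4}+1$, we obtain, uniformly in $i$ and $z$,
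$$\mathbb P(z\le T_i\le z+w)\le o(1)\,\mathbb P(T_i>z+w)+n^{-2}.$$

Let $z_i$ be the $j$th largest of the numbers $T_l-E_{il}^2$ with $l\ne i$. It is independent of row $i$. If the gap is at most $n^{1/4}$, then $T_i\in[z_i,z_i+w]$ for some $i$. At most $j$ indices satisfy $T_i>z_i+w$. Summing the displayed inequality over $i$ proves the first claim.

For the second claim, fix $\theta\in\mathbb R^j$. For $|I|=j$, define
$$\Lambda_I=\sum_{a\in I}\frac{\theta_a\,\xi_a^\top E^I\xi_a}{n\sigma(Y_a)},\qquad \mathcal A_I(u)=\Big\{\min_{a\in I}T_a>\max_{l\notin I}T_l+u\Big\}.$$
Given the rows in $I$, the variable $\Lambda_I$ is a linear form in the remaining edges with coefficients $O(1/n)$. By the bounded differences inequality, its conditional variance is $\|\theta\|^2+o(1)$ outside an event of probability $n^{-\omega(1)}$. Hence the conditional mean of $e^{\Lambda_I}$ is $e^{\|\theta\|^2/2}+o(1)$ outside that event, and it is always bounded.

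Tilting the conditional law by $e^{\Lambda_I}$ keeps the edges independent and changes each edge probability by $O(1/n)$. We can couple the two laws so that, except with probability $n^{-\omega(1)}$, every row changes in at most $u=\log^2n$ places. Up to this error, the tilted probability of $\mathcal A_I(u)$ lies between the untilted probabilities of $\mathcal A_I(2u)$ and $\mathcal A_I(0)$.

These events are disjoint for different $I$. Averaging over the rows, summing over $I$ and using the first claim, we obtain
$$\mathbb E\big[e^{\Lambda_{I_*}};\ \text{the gap exceeds }u\big]\to e^{\|\theta\|^2/2}.$$
The continuity theorem for moment generating functions and Lemma 2.4(2) finish the proof. □

**Theorem 3.2.** *Suppose $\Gamma>0$ and $d_*<1/4$, and consider either problem. With probability tending to one, a minimizer exists if and only if*
$$(E^3)_{aa}>0\quad\text{for every }a\in I_*.$$
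*Consequently, the probability that a minimizer exists tends to $2^{-j}$. For each $\eta>0$ there is a constant $C$ such that, outside an event of probability $\eta+o(1)$, every minimizer satisfies $n/C\le\|W_a\|^2\le Cn$ for all $a\in I_*$.*

**Proof.** Restrict to outcomes in $\mathcal G_n$ that have the gap of Lemma 3.1 and satisfy $\delta\le|(E^3)_{aa}|/n\le1/\delta$ on $I_*$. The limiting probability of the excluded outcomes is arbitrarily small for small $\delta$. Let $X=WW^\top$ be a feasible sequence with loss within $o(1)$ of the infimum.

*Step 1: expansion at infinity.* We have $\gamma_K<2d_*$ for every $K$. Thus (8) and Theorem 2.1 force $h=j$, $d(Y_a)\to d_*$ on $I$, and $\|V\|_F=o(\sqrt n)$.

Put $\tau_a=n/X_{aa}=o(\sqrt n)$. Since $\|\mathcal O(\Theta)\|=O(\sqrt n)$, the resolvent identity gives
$$n(\Theta^{-1})_{ab}=\delta_{ab}\tau_a+O(\tau_a\tau_b/\sqrt n).$$
Let $V_a$ and $B_a=\alpha_a+V_a$ denote columns. Expanding $N=B\Theta^{-1}B^\top$ and using Lemma 2.4, we get $\|N\|_F=O(\|\tau\|)$ and
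$$\langle R,N\rangle=\sum_a\tau_a\big(\zeta_a+2\langle f_a,V_a\rangle\big)+o(\|\tau\|^2+\|V\|_F^2),$$
$$\Big\|N_\perp-\frac1n\sum_a\tau_a\xi_a\xi_a^\top\Big\|_F=o(\|\tau\|). \tag{10}$$
The entries of $\xi_a$ are bounded, so $\|\mathcal O(N_\perp)\|_F^2=(d_*^2+o(1))\|\tau\|^2$.

Put $\mathcal N=\|M_\parallel\|_F^2+\|V\|_F^2+\|\tau\|^2$. Equations (6) and (7) become
$$\begin{aligned}L(X)-\Psi_I={}&\|\mathcal O(A_{II}-\Theta)\|_F^2+\|M_\parallel\|_F^2+o(\mathcal N)\\&+\sum_a\big[2\|V_a\|^2-4\tau_a\langle f_a,V_a\rangle+d_*^2\tau_a^2-2\zeta_a\tau_a\big].\end{aligned}\tag{11}$$

*Step 2: identification of $I$.* In the free problem, let $\tilde f_a=f_a$. In the non-negative problem, obtain $\tilde f_a$ from $f_a$ by setting to zero its negative entries at non-neighbors of $a$. There $V_a=B_a\ge0$. In both cases, the bracket in (11) is at least
$$2\|V_a-\tau_a\tilde f_a\|^2+\kappa_a\tau_a^2-2\zeta_a\tau_a,\qquad \kappa_a:=d_*^2-2\|\tilde f_a\|^2, \tag{12}$$
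with equality when $V_a=\tau_a\tilde f_a$.

By (2), $d_*^2-2Sd(x)\ge\Gamma$ at every maximizer $x$ of $d$. Compactness and Lemma 2.4(3) give $\Gamma-o(1)\le\kappa_a\le d_*^2$. Therefore
$$L(X)\ge\Psi_I+c\mathcal N-2\|\zeta\|\|\tau\|\ge\Psi_I-O(\log^2n).$$
Since $L(X)\le\Psi_{I_*}+o(1)$, Lemma 2.4(5) and the gap force $I=I_*$. Then $\zeta$ is bounded, and so is $\mathcal N$.

*Step 3: the optimal parameters.* Let $\tau_a^*=\max(\zeta_a,0)/\kappa_a$. In (9), take $t_a=\tau_a^*/n+n^{-2}$, and let $B_0$ have columns $\alpha_a+\tau_a^*\tilde f_a$. Choose $X'$ with $M_\parallel=0$ by Lemma 2.3. By (5), it has a factor $Y'$ within $O(n^{-1/2})$ of $\hat Y$, so $Y'$ is positive. In the non-negative problem, $B_0\ge0$ because $\|f_a\|_\infty=o(1)$.

This $W$ is feasible, and the expansion (11) applies to it. Its loss is $\Psi_I-\sum_a\kappa_a(\tau_a^*)^2+o(1)$. Comparing with (11) and (12), our sequence $X$ must satisfy
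$$|\tau_a-\tau_a^*|+\|V_a-\tau_a^*\tilde f_a\|+\|M_\parallel\|_F+\|\mathcal O(A_{II}-\Theta)\|_F=o(1). \tag{13}$$

*Step 4: existence.* Suppose that every $\zeta_a$ is positive. Then every $\tau_a^*$ is bounded away from zero. By (13), for large $n$, all feasible $X$ with loss within $1/n$ of the infimum have $X_{aa}\asymp n$ on $I_*$. Their other diagonal entries are $O(\sqrt n)$. The corresponding $W$ form a compact set, so a minimizer exists and has the stated row norms.

*Step 5: non-existence.* Suppose that $\zeta_a<0$ for some $a$, and that $W$ is a minimizer. By (13), $\tau_a=o(1)$ and $\|V_a\|=o(1)$. We claim that some column $v$ of $W$, after a rotation in the free problem, gives a vector $u=v_a(v-v_ae_a)$ with
$$\|u_{I^c}-\beta\alpha_a\|=o(1),\qquad |\beta|\asymp1,\qquad \|u_I\|=O(1). \tag{14}$$

In the free problem, rotate $W$ so that row $a$ has one non-zero entry, and take that column. Then $u$ agrees with $Xe_a$ off coordinate $a$, and (14) holds with $\beta=1$.

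In the non-negative problem, the $k$ candidate vectors $u$ are non-negative and sum to $Xe_a$ off coordinate $a$. Choose one with $\|u_{I^c}\|\ge\|B_a\|/k$. Then $\|u_I\|=O(1)$ and $\|u_{I^c}\|\asymp\sqrt n$. Write $X'=Y'Y'^\top$ with $\|Y'-Y^I\|_F=O(1)$. Since $u_{I^c}$ lies in the range of $X^I$,
$$u_{I^c}=\beta B_a+Y'y+\sum_{b\ne a}\beta_bB_b .$$
On the non-neighbors of $a$, both $u_{I^c}$ and $B_a$ have norm at most $\|V_a\|=o(1)$. Lemma 2.4(4) remains valid for $(Y',(B_b)_{b\ne a})$, which is a perturbation of norm $O(1)$. Hence $y$ and the $\beta_b$ are $o((1+|\beta|)/\sqrt n)$. Comparing norms gives $|\beta|\asymp1$, and (14) follows.

Let $\mathcal R=\mathcal O(A-X)$. Its rows indexed by $I$ have norm $O(1)$. By (10), (13) and Lemma 2.3,
$$\Big\|\mathcal R^I-R+\frac1n\sum_b\tau_b\xi_b\xi_b^\top\Big\|_F=o(1).$$
Now $\tau_a=o(1)$, $\langle\xi_b,\alpha_a\rangle=o(n)$ for $b\ne a$, and $\|R\alpha_a\|=O(n)$. Therefore (14) gives
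$$u^\top\mathcal Ru=n\beta^2\zeta_a+o(n)<0 .$$

Multiply $v_a$ by $(1-\epsilon)^{-1/2}$ and the other entries of $v$ by $(1-\epsilon)^{1/2}$. This preserves feasibility and changes $\mathcal O(X)$ by $-\epsilon\,\mathcal O(uu^\top)/v_a^2$. The derivative of the loss at $\epsilon=0$ is $2u^\top\mathcal Ru/v_a^2<0$, a contradiction.

Lemma 2.4(2) identifies the signs of $\zeta_a$ and $(E^3)_{aa}$. Letting $\delta\to0$ and applying Lemma 3.1 gives the limit $2^{-j}$. □

We now return to the criterion of [1]. Let $\bar W=W/\sqrt n$, and let $P/n=U\Sigma U^\top$ with $\Sigma$ non-singular. The fixed point error is
$$\varepsilon(W)=\big\|\bar W-(P/n)\bar W\bar W^\top U\Sigma^{-2}U^\top\bar W\big\|_F.$$

**Corollary 3.1.** *In the setting of Theorem 3.1, with probability tending to one, every minimizer has $\varepsilon(W)=O(n^{-1/4})$. In the setting of Theorem 3.2, with probability tending to $1-2^{-j}$, we have $\varepsilon(W)\to\infty$ along every minimizing sequence. When a minimizer exists in that setting, its fixed point error is bounded away from zero in probability.*

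**Proof.** In the first case, $\varepsilon(W)=\|(\mathrm{Id}-UU^\top)\bar W\|_F+O(n^{-1/2})$. The square of the first term is at most $k\|WW^\top-P\|/n$.

For any $W$ with $L(WW^\top)\le L(P)$, Lemma 2.2 gives
$$n\,\varepsilon(W)^2\ge\|(\mathrm{Id}-UU^\top)W\|_F^2\ge\tfrac12\max_i\|W_i\|^2-C\sqrt n .$$
If there is no minimizer, then $\|W\|_F\to\infty$ along every minimizing sequence. The remaining claims follow from Theorem 3.2. □

## 4 Examples

### 4.1 A comparison lemma

**Lemma 4.1.** *Suppose that $d(x_*)=d_*$. Suppose also that, for every $\lambda_0>\lambda_+$, the function $q=Sm(\lambda_0)$ is largest at $x_*$ and $q/d$ is smallest at $x_*$. Then $\gamma=\max(\lambda_+^2,2d_*)$, and $\lambda_+^2<2d_*$ implies $\Gamma>0$.*

**Proof.** Let $c=q(x_*)/d_*$ and $\lambda>\lambda_0$. By continuity, some $\theta\in(0,1]$ satisfies
$$\theta^2+\theta c(\lambda-\theta\lambda_0)=1,$$
and necessarily $\theta\ge1/(1+c\lambda)$.

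Put $u=1/(\lambda-\theta q)$. Then $u=\phi(m(\lambda_0))$ for the concave function $\phi(t)=t/(\theta+(\lambda-\theta\lambda_0)t)$. By Jensen's inequality,
$$Su\le d\,\phi(q/d)\le\frac{q}{\theta+(\lambda-\theta\lambda_0)c}=\theta q .$$
So (3) gives $m(\lambda)\le u$, and
$$g(\lambda)\le2\lambda\theta q(x_*)-\theta^2q(x_*)^2=2d_*(1-\theta^2)+\theta^2g(\lambda_0).$$
Also $g\le\lambda_0^2$ on $[\lambda_+,\lambda_0]$. Letting $\lambda_0\downarrow\lambda_+$ proves the first claim.

For the second, fix $\lambda_0\in(\lambda_+,\sqrt{2d_*})$. Then $2d_*-g(\lambda)\ge(2d_*-\lambda_0^2)/(1+c\lambda)^2$ for all $\lambda\ge\lambda_+$. □

### 4.2 Probability vectors of rank two

In [1], the latent positions are probability vectors.

**Theorem 4.1.** *Let $r=2$, let $\Omega$ consist of probability vectors, and assume Condition A. For both problems, the probability that a minimizer exists tends to*

- *$1$, if $\lambda_+^2>2d_*$;*
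- *$2^{-j}$, if $\lambda_+^2<2d_*$ and $(1/2,1/2)\notin\Omega$.*

**Proof.** Put $w(x)=(x_1-x_2)^2$. Then $s(x,y)=(1-w(x)w(y))/4$. Hence $d$, $q$ and $m=1/(\lambda_0-q)$ are non-increasing functions of $w$. Chebyshev's association inequality gives $\int wm\,d\mu\le\int w\,d\mu\int m\,d\mu$. It follows that
$$\frac{q(x)}{d(x)}=\frac{\int m\,d\mu-w(x)\int wm\,d\mu}{1-w(x)\int w\,d\mu}$$
is non-decreasing in $w(x)$. Thus Lemma 4.1 applies at a minimizer of $w$. Finally, $d_*<1/4$ exactly when $w>0$ on $\Omega$. Theorems 3.1 and 3.2 give the result. □

Both cases occur. Evaluating $1/m+Sm=\lambda$ at a minimizer of $m$ gives $\lambda_+^2\ge4\min d$. So the first case holds whenever $d_*<2\min d$.

For the second case, let $\mu$ put mass $0.05$ at $(0.6,0.4)$ and mass $0.95$ at $(0.99,0.01)$. Then $2d_*>0.48$. In (3), take $u=10$ at the first point and $u=2$ at the second. This gives $\lambda_+<0.682$, so $\lambda_+^2<0.47$. The second moment matrix of this two-block model has distinct positive eigenvalues, as Condition 2 of [1] requires. At inner dimension three, the least squares factorization exists with probability tending to $1/2$.

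### 4.3 Higher ranks

Let $r\ge3$ and $x_*=(1/r,\dots,1/r)$. Put mass $\pi$ at $x_*$, and divide the rest equally among the $r$ points $(1-\eta)e_a+\eta x_*$. Then $s(x_*,\cdot)=(r-1)/r^2$, while $s=O(\eta)$ among the other points. For small $\eta$, we therefore have $d_*=(r-1)/r^2<1/4$, and both $q$ and $m$ are largest at $x_*$.

By symmetry, $m$ takes only two values, and $q(x)/d(x)$ is a weighted average of them. The weight on $m_{x_*}$ is $\pi d_*/d(x)$, which is smallest at $x=x_*$. Hence Lemma 4.1 applies.

In (3), take $u(x_*)=\pi^{-1/2}$ and $u=d_*^{-1/2}$ elsewhere. This gives $\lambda_+\le\sqrt{d_*}+O(\sqrt\pi+\eta)$. Thus $\Gamma>0$ for all sufficiently small positive $\pi$ and $\eta$, and the limit $2^{-j}$ occurs in every rank $r\ge2$.
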